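# A Short Proof of the Surge Law for Optimal Learning Rate and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent is a standard model of Adam-style optimizers. For this model, Li et al. (2024) derived the surge law: the optimal learning rate rises with the batch size, peaks, and then falls. We give a short proof of their main theorem, with the same assumptions and constants. It uses two facts: a sign squares to one, and the mean of a noisy sign is nearly linear by the mean value theorem. It needs neither the covariance calculation nor the fitted substitute for the error function, and it replaces the approximate equality by explicit bounds. The same two facts show that the exact optimal learning rate has the predicted rise and fall.

## 1 Introduction

A change of batch size $B$ usually calls for a change of learning rate. For SGD on a quadratic model of the loss, McCandlish et al. [1] found that the best one-step learning rate increases with $B$ and saturates. Li et al. [2] studied the same question for updates by the sign of the gradient. Their main result (Theorem 3 in [2]) says that, while noise dominates every coordinate of the mini-batch gradient, the optimal learning rate is approximately

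$$
\bar\epsilon(B)=\frac{\epsilon_{max}}{\frac12\left(\sqrt{\mathcal B_{noise}/B}+\sqrt{B/\mathcal B_{noise}}\right)}. \tag{1}
$$

Their derivation expresses the optimum through the mean and covariance of the update and evaluates both with the error function. It then replaces that function by an algebraic sigmoid and linearizes the sigmoid. Neither approximation comes with an error bound. Su [3] later gave a mean-field shortcut, which is heuristic and changes the constants.

We prove the law directly. The optimal learning rate is a quotient of two sums. These are the numerator and denominator of (1), suitably scaled, except that their terms carry weights close to one. Bounding the weights finishes the proof. The whole argument is in Appendix A and uses no result from the literature.

## 2 Theorems

### 2.1 Batch Size and Optimal Learning Rate

We use the model of [2]. Let $\mu\in\mathbb R^d$ be the true gradient and $H$ the Hessian. Coordinate $i$ of a sample gradient is Gaussian with mean $\mu_i$ and variance $\sigma_i^2>0$. With $B$ independent samples, the update is $\theta\mapsto\theta-\epsilon V$, where

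$$
V_i=\operatorname{sign}\big(\mu_i+\sigma_iZ_i/\sqrt B\big),\qquad Z_i\sim\mathcal N(0,1).
$$

This defines $V$ for every real $B>0$. In the quadratic model, the expected decrease in loss is $\epsilon N-\frac12\epsilon^2D$, with $N=\mathbb E[\mu^TV]$ and $D=\mathbb E[V^THV]$. When $D>0$, the vertex of this parabola gives

$$
\epsilon_{opt}=\frac ND,\qquad \Delta L_{opt}=\frac{N^2}{2D}. \tag{2}
$$

The constants of [2] are

$$
\mathcal B_{noise}=\frac{\pi T}{2C},\qquad \epsilon_{max}=\sqrt{\frac{\mathcal B_{noise}}{2\pi}}\,\frac AT, \tag{3}
$$

where

$$
A=\sum_i\frac{\mu_i^2}{\sigma_i},\qquad T=\sum_iH_{ii},\qquad C=\sum_{i\ne j}H_{ij}\frac{\mu_i\mu_j}{\sigma_i\sigma_j}.
$$

We keep two assumptions that [2] makes inside its proofs.

* **(A1)** Distinct coordinates of $V$ are uncorrelated [2, Appendix C]. This holds if the $Z_i$ are pairwise independent.
* **(A2)** $T>0$ and $C>0$ [2, Appendix D].

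The Hessian need not be positive semidefinite. The hypothesis of the surge law, that $B\ll\pi\sigma_i^2/(2\mu_i^2)$ for every $i$, says that

$$
\delta=\max_i\frac{2B\mu_i^2}{\pi\sigma_i^2}
$$

is small. To state the error, we use two numbers that do not depend on $B$:

$$
\kappa=\frac1C\sum_{i\ne j}\Big|H_{ij}\frac{\mu_i\mu_j}{\sigma_i\sigma_j}\Big|,\qquad
K=\min\Big\{\kappa,\ \frac1T\sum_{i\ne j}|H_{ij}|\Big\}.
$$

**Theorem 1 (surge law).** *If $\delta\le1$ and $2K\delta<1$, then $D>0$ and*

$$
\frac{1-\delta}{1+2K\delta}\ \le\ \frac{\epsilon_{opt}(B)}{\bar\epsilon(B)}\ \le\ \frac1{1-2K\delta}. \tag{4}
$$

*The curve $\bar\epsilon$ increases up to $B_{peak}=\mathcal B_{noise}$, where it equals $\epsilon_{max}$, and decreases afterwards.*

Appendix A contains the proof.

For each Hessian, the relative error is therefore $O(\delta)$, uniformly in $\mu$, $\sigma$ and $B$. This is Theorem 3 of [2] with its approximation quantified. If the terms of $C$ are nonnegative, then $K\le\kappa=1$, and the bound is also uniform in the Hessian and the dimension.

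As in [2], the peak in Theorem 1 belongs to the approximating curve. The next result, which Theorem 1 does not need, treats the exact curve.

**Theorem 2.** *At any batch size with $\kappa\delta<1/24$, the derivative $d\epsilon_{opt}/dB$ is positive if $B\le(1-8\kappa\delta)\mathcal B_{noise}$ and negative if $B\ge(1+8\kappa\delta)\mathcal B_{noise}$.*

Appendix B contains the proof. For completeness, we also recover the large-batch limit, Theorem 4 of [2].

**Theorem 3.** *Suppose that no $\mu_i$ vanishes and that $s=\operatorname{sign}(\mu)$ satisfies $s^THs>0$. Then $\epsilon_{opt}\to\sum_i|\mu_i|\,/\,s^THs$ as $B\to\infty$.*

Appendix C contains the proof.

### 2.2 Data/Time Efficiency Trade-off

The trade-off between steps and samples in [1, 2] rests on a formula for the gain per step. For sign updates this is Theorem 5 of [2], which follows from the estimates behind Theorem 1.

**Theorem 4.** *Let $\Delta L_{max}=A^2/(2C)$. Under the hypotheses of Theorem 1,*

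$$
\frac{(1-\delta)^2}{1+2K\delta}\ \le\ \frac{\Delta L_{opt}(B)}{\Delta L_{max}/(1+\mathcal B_{noise}/B)}\ \le\ \frac1{1-2K\delta}.
$$

Appendix D contains the proof.

### 2.3 Summary

In the noise-dominated range, and up to the stated errors:

1. The optimal learning rate rises to $\epsilon_{max}$ at $B=\mathcal B_{noise}$ and then falls.
2. At that batch size, one step gains half of $\Delta L_{max}$.

## 3 Examples

Write $\mathbf 1$ for the all-ones vector.

**The bounds can cover the whole surge.** Take independent $Z_i$, $H=I+\mathbf 1\mathbf 1^T$ with $d\ge2$, and a common positive value for all $\mu_i/\sigma_i$. Then

$$
\kappa=1,\qquad \delta=\frac{2}{d-1}\cdot\frac{B}{\mathcal B_{noise}}.
$$

For $d>10^6$ and $B\le100\,\mathcal B_{noise}$, the relative error in Theorem 1 is below $0.1\%$. On that range, Theorem 2 shows that $\epsilon_{opt}$ increases below $0.998\,\mathcal B_{noise}$ and decreases above $1.002\,\mathcal B_{noise}$.

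**Assumption (A1) cannot be dropped.** In the same example, make all the $Z_i$ equal. Then $V=\pm\mathbf 1$, so $D=d+d^2$, while $T=2d$ and $N$ is unchanged. Hence $\epsilon_{opt}/\bar\epsilon\to2/(d+1)\ne1$ as $\delta\to0$.

**The error cannot be bounded in terms of $\delta$ alone.** For every fixed $\delta\in(0,1]$, Appendix E gives instances satisfying (A1) and (A2), with $H\succeq0$, along which $\epsilon_{opt}/\bar\epsilon\to0$. A problem-dependent factor such as $K$ is thus needed in any relative error bound for the law.

## 4 Discussion

Like the derivation in [2], our proof linearizes the mean of a sign. It removes two stages of that derivation.

The first is the covariance calculation. Splitting $\mathbb E[V^THV]$ into a mean part and a covariance part introduces the terms $\pm H_{ii}(\mathbb EV_i)^2$, which later cancel. Using $V_i^2=1$ from the start removes the trace identity, the variance of a sign and the covariance matrix.

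The second is the passage through the error function and its algebraic substitute. We need only the slope of the expected sign, which is a multiple of the Gaussian density. One bound on that slope replaces both approximations and also controls the error.

Our results concern one step of sign descent in the quadratic model. Li et al. also argue that this model describes Adam and that $\mathcal B_{noise}$ grows during training. Those are modelling and empirical claims, which we do not address.

## 5 Related Work

The one-step framework and the vertex formula (2) come from McCandlish et al. [1]. The surge law, its constants, and the formulas in Theorems 3 and 4 are due to Li et al. [2].

The closest simplification we know is in Su's expository posts [3], which we cite from memory. They rederive the surge, separate the diagonal of $H$ from its off-diagonal part, and propose the mean-field rule $\mathbb E[g/\sqrt{g^2}]\approx\mathbb Eg/\sqrt{\mathbb Eg^2}$. For a weak signal, that rule gives $\mathbb EV_i\approx\sqrt B\mu_i/\sigma_i$, which is too large by the factor $\sqrt{\pi/2}$ even as $\delta\to0$. It explains the shape of (1) but does not prove the theorem.

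The near-linearity of an expected sign is well known. Tang, Wang and Chang [4] observe that the slope is twice the noise density at zero, and they bound the resulting bias. Compagnoni et al. [5] use the same linear regime in their SDE analysis of SignSGD. We claim no novelty for this fact or for $V_i^2=1$. Our contribution is the short route from them to (4), together with Theorem 2 and the examples.

## 6 Conclusion

The surge law follows from the mean value theorem and the identity $V_i^2=1$. This argument keeps the original constants, bounds the error, and extends to the rise and fall of the exact optimal learning rate.

## Appendix A: Proof of Theorem 1

*Proof.* Put $u_i=\sqrt{2B/\pi}\,\mu_i/\sigma_i$, so that $u_i^2\le\delta$. Then $\mathbb EV_i=m(u_i)$, where $m(u)=2\Pr\big(Z<\sqrt{\pi/2}\,u\big)-1$ for a standard normal $Z$. We have $m(0)=0$, and $m'(u)=e^{-\pi u^2/4}\in[1-\delta,1]$ when $u^2\le\delta$. By the mean value theorem,

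$$
\mathbb EV_i=w_iu_i\quad\text{with}\quad 1-\delta\le w_i\le1.
$$

Since $V_i^2=1$ and distinct coordinates are uncorrelated,

$$
N=\sum_iw_i\,\mu_iu_i,\qquad D=T+\sum_{i\ne j}w_iw_j\,H_{ij}u_iu_j. \tag{5}
$$

Let $x=\sqrt{B/\mathcal B_{noise}}$. With every weight replaced by $1$, these expressions become, by (3),

$$
N_0=\sqrt{2B/\pi}\,A=2T\epsilon_{max}\,x,\qquad D_0=T+2BC/\pi=T(1+x^2).
$$

Their quotient is $2\epsilon_{max}/(x+1/x)=\bar\epsilon(B)$, which rises to $\epsilon_{max}$ at $x=1$ and then falls.

Now restore the weights. Since $\mu_iu_i\ge0$ and $0\le1-w_iw_j\le2\delta$,

$$
(1-\delta)N_0\le N\le N_0,\qquad |D-D_0|\le2\delta\sum_{i\ne j}|H_{ij}u_iu_j|\le2K\delta\,D_0. \tag{6}
$$

The last step holds because the sum equals $\kappa Tx^2$ and is at most $\sum_{i\ne j}|H_{ij}|$, while $Tx^2\le D_0$ and $T\le D_0$. Hence $D>0$, and dividing $N$ by $D$ gives (4). ∎

*Remark.* Since $m(u_i)=\operatorname{erf}\big(\sqrt{B/2}\,\mu_i/\sigma_i\big)$, equations (2) and (5) also give the exact formulas of Theorem 2 in [2]. These need only $D>0$, with no restriction on $\delta$.

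## Appendix B: Proof of Theorem 2

*Proof.* Let $\eta=\kappa\delta<1/24$. As $\kappa\ge1$ and $\kappa\ge K$, we have $\delta\le\eta$, and Appendix A applies.

Write $\partial=x\,\frac{d}{dx}$. Each $u_i$ is proportional to $x$, so $\partial\,\mathbb EV_i=\tilde w_iu_i$ with $\tilde w_i=m'(u_i)$. Since $m'$ decreases in $|u|$, we have $1-\delta\le\tilde w_i\le w_i\le1$. Therefore $q=\partial N/N$ lies in $[1-\eta,1]$. Also,

$$
\partial D=\sum_{i\ne j}(\tilde w_iw_j+w_i\tilde w_j)H_{ij}u_iu_j .
$$

Bounding the weights as in (6) gives $D=T(1+\beta x^2)$ and $\partial D=2T\tilde\beta x^2$, with $|\beta-1|\le2\eta$ and $|\tilde\beta-1|\le2\eta$.

The derivative of $N/D$ thus has the sign of $g=q(1+\beta x^2)-2\tilde\beta x^2$, and

$$
1-\eta-(1+7\eta)x^2\ \le\ g\ \le\ 1-(1-6\eta)x^2 .
$$

If $x^2\le1-8\eta$, then $g\ge56\eta^2>0$. If $x^2\ge1+8\eta$, then $g\le-2\eta(1-24\eta)<0$. ∎

## Appendix C: Proof of Theorem 3

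*Proof.* The vector $V$ is bounded, and $\Pr(V=s)\to1$ as $B\to\infty$. Hence $N\to\sum_i|\mu_i|$ and $D\to s^THs>0$. Apply (2). ∎

## Appendix D: Proof of Theorem 4

*Proof.* We have

$$
\frac{N_0^2}{2D_0}=\frac{(2B/\pi)A^2}{2(T+2BC/\pi)}=\frac{\Delta L_{max}}{1+\mathcal B_{noise}/B}.
$$

Apply (6) to $\Delta L_{opt}=N^2/(2D)$. ∎

## Appendix E: Dependence of the Error on the Problem

Fix $B$ and $\delta\in(0,1]$, and put $a=\sqrt\delta/2$. Take $d=3n$, independent $Z_i$, and $\sigma_i=1$. Choose $\mu$ and a vector $v$ so that $(u_i,v_i)=(a,1)$ for $i\le2n$ and $(u_i,v_i)=(2a,-1)$ otherwise. Let $H=vv^T+\frac1n\mathbf 1\mathbf 1^T$.

Since $\sum_iv_iu_i=0$, $\sum_iu_i=4na$ and $\sum_iu_i^2=6na^2$, we get

$$
T=3n+3,\qquad 2BC/\pi=16na^2-6(n+1)a^2=(10n-6)a^2>0.
$$

So (A1) and (A2) hold, and $D_0=O(n)$. On the other hand,

$$
D\ge\mathbb E\big[(v^TV)^2\big]\ge(v^T\mathbb EV)^2=n^2\big(2m(a)-m(2a)\big)^2 .
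$$

Here $2m(a)>m(2a)$, because $m(0)=0$ and $m'$ is strictly decreasing on $[0,\infty)$. As $0<N\le N_0$, we conclude that $0<\epsilon_{opt}/\bar\epsilon\le D_0/D\to0$ as $n\to\infty$. ∎
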